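\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Asymptotic Optimality\\ Under Generalized Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller samples sequentially from $N\geq 2$ populations, which are ranked by an arbitrary score of their unknown distributions. Cowan and Katehakis gave conditions under which a UCB policy makes asymptotically the fewest sub-optimal activations of any Uniformly Fast policy. We give a short, self-contained proof of their theorem. The lower bound comes from Jensen's inequality, applied to one explicit function of the activation count. The upper bound comes from summing a tail estimate: beyond the logarithmic threshold, a sub-optimal population is activated more than $k$ times with probability $o(1/k)$. The proof also replaces the uniform gap in the original hypothesis by a strict inequality, and an example shows that equality is not enough.
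\end{abstract}

\noindent{\bf Keywords:} Multi-armed Bandits, Upper Confidence Bound, Score Functionals, Asymptotic Optimality

\section{Introduction and Summary}

Fix a known family $\cF$ of probability densities on $\mathbb{R}$ and a score functional $s:\cF\to\mathbb{R}$, such as the mean, the median or the reciprocal of the variance. A controller faces $N\geq 2$ independent populations, or bandits. Successive activations of bandit $i$ return i.i.d.\ outcomes $X^i_1,X^i_2,\ldots$ with an unknown density $f_i\in\cF$. Put $s^*=\max_i s(f_i)$, and call bandit $i$ optimal if $s(f_i)=s^*$ and sub-optimal otherwise.

A policy $\pi$ chooses a bandit $\pi(t)$ at each time $t$, using past observations and possibly independent randomization. Among the first $n$ activations, $T^i_\pi(n)$ counts those of bandit $i$, and $T^o_\pi(n)$ counts those of all sub-optimal bandits. The policy is \emph{Uniformly Fast (UF)} if $\bE[T^o_\pi(n)]=o(n^\delta)$ for every $\delta>0$ and every choice of $\{f_i\}\subset\cF$.

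The main theorem of Cowan and Katehakis \cite[Theorem 2]{ck} determines $\lim_n \bE[T^i_{\pi^*}(n)]/\ln n$ for an upper confidence bound policy $\pi^*$. By their Theorem 1, no UF policy achieves a smaller value. Our purpose is to prove both statements, in full generality, with as little machinery as possible.

Section \ref{sec:opt} contains the whole proof. Theorem \ref{thm:lower} is the lower bound, Lemma \ref{lem:tail} is the tail estimate, and Theorem \ref{thm:main} is the optimality of $\pi^*$. No result from the bandit literature is used. Section \ref{sec:weak} records how the hypotheses can be relaxed. Section \ref{sec:uniform}, which is not needed for the proof, uses uniform bandits to show that the remaining restriction on the index cannot be dropped.

\medskip
The lower bound and its change of measure originate with Lai and Robbins \cite{lr} and Burnetas and Katehakis \cite{bk}. The proof in \cite{ck} follows them, truncating the likelihood ratio and invoking a maximal law of large numbers. The simplest earlier proof we know is that of Garivier, M\'enard and Stoltz \cite{gms}, which remains the one used in recent work \cite{bal,ram}; see \cite[Chapter 16]{ls} for a variant. It computes the mean log-likelihood ratio, reduces to two Bernoulli laws by auxiliary randomization and data processing, and estimates their divergence using the UF property under two sets of densities. We keep the first step, replace the others by the single line \eqref{eq:jensen}, and use the UF property once. Applying Jensen's inequality to a likelihood ratio goes back to Wald \cite{wald} and appears for bandits in \cite{kcg}; the form used here is the elementary half of the Donsker--Varadhan formula \cite{dv}. What we add is the test function $n^{1-T/n}$, which we have not seen used for this purpose.

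For the upper bound, \cite{ck} sorts the time periods into three classes, converts counts of periods into counts of samples, inverts the effective sample size appearing in the index, and estimates a series in a separate proposition. The shortest related analyses we know, by Garivier and Capp\'e \cite{gc} and Honda \cite{honda}, concern the mean. They use two classes of periods and the same conversion, followed by a boundary-crossing inequality or the integration of a waiting time. See also \cite{cgmms,pa} for wider families of distributions. Here we examine a single activation, the $(k+1)$st. This device is due to Audibert, Munos and Szepesv\'ari \cite{ams}, who used it to study deviations of the regret. Our observation is that it also yields the exact constant in expectation. The counting and the inversion then disappear, and dominated convergence replaces the series estimate. Comparing indices with a level just below $s^*$, with error probabilities of order $o(1/k)$, is classical \cite{lr,bk}.

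\section{Optimality for a General Pair $(\cF,s)$}\label{sec:opt}

Let $\bI(f,g)=\int f\ln(f/g)\in[0,\infty]$ be the Kullback--Leibler divergence, and define
\[
\bM_f(\rho)=\inf\{\bI(f,g): g\in\cF,\ s(g)>\rho\}.
\]
We use the conventions $\inf\emptyset=\infty$, $\sup\emptyset=-\infty$, $1/\infty=0$ and $1/0=\infty$. The conditions below are those of \cite{ck} and carry the same labels.

\subsection{The Lower Bound}

The first two conditions concern only $\cF$ and $s$.
\begin{itemize}
\item {\bf Condition B1:} $\bM_f(\rho)<\infty$ whenever $f\in\cF$ and $\rho\in s(\cF)$.
\item {\bf Condition B2:} For each $f\in\cF$, $s(g)\to s(f)$ as $\bI(f,g)\to 0$ with $g\in\cF$.
\end{itemize}
Condition B2 gives $\bM_f(\rho)>0$ for $\rho>s(f)$, which we need for Theorem \ref{thm:main}. Condition B1 will not be used. As observed in \cite{gms}, the lower bound requires neither.

\begin{theorem}\label{thm:lower}
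If $\pi$ is UF, then for every $\{f_i\}\subset\cF$ and every sub-optimal $i$,
\[
\liminf_n\frac{\bE[T^i_\pi(n)]}{\ln n}\geq\frac{1}{\bM_{f_i}(s^*)}.
\]
\end{theorem}

\begin{proof}
Take $g\in\cF$ with $s(g)>s^*$ and $I=\bI(f_i,g)<\infty$; if there is none, the claim is trivial. Let $\tilde\bE$ denote expectation when $f_i$ is replaced by $g$. Write $Y_t$ for the outcome at time $t$, and set
\[
T=T^i_\pi(n),\qquad L=\sum_{t\leq n:\ \pi(t)=i}\ln\frac{f_i(Y_t)}{g(Y_t)}.
\]
Given $\pi(t)=i$, the outcome $Y_t$ has density $f_i$, so $\bE[L]=I\,\bE[T]$.

The density of the history $(\pi(t),Y_t)_{t\leq n}$ is a product of choice probabilities of the policy and outcome densities. Wherever it is positive, replacing $f_i$ by $g$ multiplies it by $e^{-L}$. Using in turn the convexity bound $1+nx\geq n^x$ for $x\in[0,1]$, this change of density, and Jensen's inequality, we get
\begin{equation}\label{eq:jensen}
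1+\tilde\bE[n-T]\ \geq\ \tilde\bE\big[n^{1-T/n}\big]\ \geq\ \bE\big[n^{1-T/n}e^{-L}\big]\ \geq\ n\exp\Big(-\Big(I+\frac{\ln n}{n}\Big)\bE[T]\Big).
\end{equation}
After the replacement, $i$ is the only optimal bandit, so the left side is $n^{o(1)}$ by the UF property. Taking logarithms gives $\liminf_n\bE[T]/\ln n\geq 1/I$. Now take the supremum over $g$.
\end{proof}

\subsection{Attaining the Bound}

Let $\tilde d(k)=o(k)$ be positive and non-decreasing, and put $m_k=k-\tilde d(k)$. For the policy to be defined, its initial sample size $n_0\geq1$ must satisfy $m_k>0$ for all $k\geq n_0$; fix any such $n_0$. For $k\geq n_0$, let $\hat f_k$ be an estimator of $f$ from $k$ i.i.d.\ samples, and let $\hat f^i_k$ be its value on $X^i_1,\ldots,X^i_k$. Let $\nu\geq0$ be a measure of discrepancy between densities. The remaining conditions are required for all $f\in\cF$ and all $\epsilon,\delta>0$.
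\begin{itemize}
\item {\bf Condition R1:} $\bM_f(\rho)$ is continuous in $\rho$, and $\bM_g(\rho)\to\bM_f(\rho)$ as $\nu(g,f)\to0$. Limits are taken in $[0,\infty]$.
\item {\bf Condition R2:} $\bP_f\big(\nu(\hat f_k,f)>\delta\big)=o(1/k)$.
\item {\bf Condition R3:} For $k\geq n_0$,
\[
\bP_f\big(\bM_{\hat f_k}(s(f)-\epsilon)>\delta\big)\leq\eta_k\,e^{-(k-d_k)\delta},
\]
where $d_k=o(k)$ is a fixed sequence, and $\eta_k=e^{-\Omega(k)}$ may depend on $f$ and $\epsilon$ but not on $\delta$.
\end{itemize}
The right side in R3 is continuous in $\delta$, so the bound also holds with ``$\geq\delta$'' in place of ``$>\delta$''.

The index of bandit $i$ at time $t$, based on $k$ samples, is
\[
u_i(t,k)=\sup\{s(g): g\in\cF,\ m_k\,\bI(\hat f^i_k,g)<\ln t\}.
\]

\noindent\textbf{Policy $\pi^*$ (UCB-$(\cF,s,\tilde d)$ of \cite{ck}):}
\begin{itemize}
\item[i)] Begin by activating every bandit $n_0$ times.
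\item[ii)] For $t\geq n_0N$, choose $\pi^*(t+1)$ uniformly among the maximizers $i$ of $u_i(t,T^i_{\pi^*}(t))$.
\end{itemize}

We need only one property of the index, its usual duality with $\bM$:
\begin{equation}\label{eq:dual}
u_i(t,k)>\rho\quad\Longleftrightarrow\quad m_k\,\bM_{\hat f^i_k}(\rho)<\ln t .
\end{equation}
Indeed, each side says that some $g\in\cF$ has both $s(g)>\rho$ and $m_k\,\bI(\hat f^i_k,g)<\ln t$.

\begin{lemma}\label{lem:tail}
Assume R1--R3, and $\tilde d(k)>d_k$ for all $k\geq n_0$. Let $i$ be sub-optimal and let $c>1/\bM_{f_i}(s^*)$. There is a sequence $r_k=o(1/k)$, independent of $n$, such that
\[
\bP\big(T^i_{\pi^*}(n)>k\big)\leq r_k\qquad\text{whenever } k>n_0\text{ and }k\geq c\ln n.
\]
\end{lemma}

\begin{proof}
Fix an optimal bandit $j$. By R1, choose $\rho<s^*$ with $\bM_{f_i}(\rho)>1/c$.

If $T^i_{\pi^*}(n)>k$, then bandit $i$ receives its $(k+1)$st activation at a time $t+1$ with $k\leq t<n$. At that time $u_i(t,k)\geq u_j(t,l)$ for some $l\geq n_0$, so either $u_i(t,k)>\rho$ or $u_j(t,l)\leq\rho$. Since $\ln k\leq\ln t\leq k/c$, Eq.~\eqref{eq:dual} gives
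\begin{equation}\label{eq:tail}
\bP\big(T^i_{\pi^*}(n)>k\big)\ \leq\ \bP\Big(\bM_{\hat f^i_k}(\rho)<\frac{k}{c\,m_k}\Big)+\sum_{l\geq n_0}\bP\Big(\bM_{\hat f^j_l}(\rho)\geq\frac{\ln k}{m_l}\Big)\ =:\ r_k .
\end{equation}

In the first term, $k/(c\,m_k)\to1/c<\bM_{f_i}(\rho)$. By R1 there is therefore a $\delta>0$ such that, for all large $k$, the event implies $\nu(\hat f^i_k,f_i)>\delta$. Its probability is $o(1/k)$ by R2.

By R3 with $f=f_j$ and $\epsilon=s^*-\rho$, the second term is at most
\[
\sum_{l\geq n_0}\eta_l\,k^{-(l-d_l)/m_l}=\frac1k\sum_{l\geq n_0}\eta_l\,k^{-(\tilde d(l)-d_l)/m_l}.
\]
Each term of the last series tends to $0$ as $k\to\infty$ and is at most $\eta_l$, which is summable. By dominated convergence, the second term is $o(1/k)$ as well.
\end{proof}

We can now prove the main theorem. It contains \cite[Theorem 2]{ck}, which assumes in addition Condition B1 and a uniform gap $\tilde d(k)-d_k\geq\Delta>0$.

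\begin{theorem}\label{thm:main}
Assume B2 and R1--R3, and $\tilde d(k)>d_k$ for all $k\geq n_0$. Then $\pi^*$ is UF and asymptotically optimal: for every $\{f_i\}\subset\cF$ and every sub-optimal $i$,
\[
\lim_n\frac{\bE[T^i_{\pi^*}(n)]}{\ln n}=\frac1{\bM_{f_i}(s^*)}.
\]
\end{theorem}

\begin{proof}
By B2, $1/\bM_{f_i}(s^*)$ is finite. For any larger $c$, Lemma \ref{lem:tail} gives
\[
\bE[T^i_{\pi^*}(n)]=\sum_{k=0}^{n-1}\bP\big(T^i_{\pi^*}(n)>k\big)\leq n_0+1+c\ln n+\sum_{n_0<k<n}r_k=c\ln n+o(\ln n).
\]
Hence the upper limit is at most $1/\bM_{f_i}(s^*)$. This holds for every choice of densities and every sub-optimal bandit, so $\pi^*$ is UF. Theorem \ref{thm:lower} now supplies the matching lower limit.
\end{proof}

\subsection{Weaker Conditions and Heterogeneous Bandits}\label{sec:weak}

The proof uses less than the conditions provide. In R1, lower semicontinuity in each argument is enough. In R3, exponential decay can be replaced by $\sum_k\eta_k<\infty$. Ties may be broken arbitrarily, and $\tilde d$ need not be monotone. The estimates may lie outside $\cF$, as in the Pareto model of \cite{ck}, provided $g$ in R1 ranges over their possible values.

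If a uniform gap $\Delta$ is available, the second term of \eqref{eq:tail} is summable in $k$. Since $m_l\leq l$, its total contribution to $\bE[T^i_{\pi^*}(n)]$ is at most
\[
\sum_{l\geq n_0}\eta_l\sum_{k\geq2}k^{-1-\Delta/l}\leq\frac1\Delta\sum_{l\geq n_0}l\,\eta_l<\infty .
\]
The corresponding estimate in \cite{ck} is $O(\ln\ln n)$. For normal bandits, the possibility of a constant bound was noted in \cite{chk}.

Each bandit may also have its own family, score and estimator. Theorem \ref{thm:lower} changes $f_i$ only within its own family. Lemma \ref{lem:tail} applies R1 and R2 to bandit $i$ alone, and R3 to bandit $j$ alone. Thus the same proofs cover the heterogeneous model of \cite{ck}, with $\bM$ computed separately for each bandit.

\section{The Uniform Model and the Boundary Case}\label{sec:uniform}

Let $\cF$ consist of the uniform densities $f_{a,b}$ on bounded intervals $[a,b]$, with $s(f_{a,b})=(a+b)/2$, as in \cite{cku} and \cite[Section 5]{ck}. Estimate the endpoints by the sample minimum $\hat a_k$ and maximum $\hat b_k$, and take $\nu=\bI$. The divergence $\bI(f_{a,b},f_{a',b'})$ equals $\ln\frac{b'-a'}{b-a}$ if $[a,b]\subset[a',b']$, and is infinite otherwise. Hence
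\[
\bM_{f_{a,b}}(\rho)=\ln\max\Big\{1,\frac{2(\rho-a)}{b-a}\Big\},\qquad
u_i(t,k)=\hat a^i_k+\tfrac12\big(\hat b^i_k-\hat a^i_k\big)\,t^{1/m_k}.
\]
Conditions B1, B2 and R1 follow from these formulas, because a small divergence forces the endpoints to be close.

A union bound over which sample is the smallest gives
\[
\bP\big(\hat b_k-\hat a_k<\lambda(b-a)\big)\leq k\lambda^{k-1}\qquad(k\geq2,\ \lambda\geq0).
\]
Taking $\lambda=e^{-\delta}$ proves R2. Since $\hat a_k\geq a$, taking $\lambda=\theta e^{-\delta}$ with $\theta=\max\{0,1-2\epsilon/(b-a)\}$ proves R3, with $d_k=1$ and $\eta_k=k\theta^{k-1}$. So $\pi^*$ is asymptotically optimal whenever $\tilde d(k)>1$ for all $k\geq n_0$. At equality the conclusion fails; a related obstruction for normal bandits appears in \cite{chk}.

\begin{proposition}
In this model, $\pi^*$ with $\tilde d(k)=d_k=1$ and $n_0=2$ is not asymptotically optimal.
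\end{proposition}

\begin{proof}
Take $N=2$, $f_1=f_{0,1}$ and $f_2=f_{1/3,\,1/3+w}$ with $w=e^{-10}/3$. Then $s^*=1/2$ and $\bM_{f_2}(s^*)=10$.

For $t\geq4$, consider the event that $\hat a^1_2<1/6$ and $\hat b^1_2-\hat a^1_2<1/(3t)$. It has probability $2\cdot\frac16\cdot\frac1{3t}=\frac1{9t}$. On it, $u_1(t',2)<1/3$ for $4\leq t'\leq t$, whereas the index of bandit $2$ is always at least $1/3$. Bandit $2$ is therefore chosen at all of the times $5,\ldots,t+1$. Thus $\bP(\pi^*(t+1)=2)\geq1/(9t)$, and summing over $t$ gives
\[
\liminf_n\frac{\bE[T^2_{\pi^*}(n)]}{\ln n}\geq\frac19>\frac1{10}=\frac1{\bM_{f_2}(s^*)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ams}
Audibert, J.-Y., R. Munos, and C. Szepesv\'ari (2009), ``Exploration--exploitation tradeoff using variance estimates in multi-armed bandits.'' \emph{Theoretical Computer Science}, 410, 1876--1902.

\bibitem{bal}
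Balsubramani, A. (2026), ``Instance-dependent sequential limits as an exact information ledger.'' arXiv:2610.42133.

\bibitem{bk}
Burnetas, A. N. and M. N. Katehakis (1996), ``Optimal adaptive policies for sequential allocation problems.'' \emph{Advances in Applied Mathematics}, 17, 122--142.

\bibitem{cgmms}
Capp\'e, O., A. Garivier, O.-A. Maillard, R. Munos, and G. Stoltz (2013), ``Kullback--Leibler upper confidence bounds for optimal sequential allocation.'' \emph{The Annals of Statistics}, 41, 1516--1541.

\bibitem{chk}
Cowan, W., J. Honda, and M. N. Katehakis (2015), ``Normal bandits of unknown means and variances: Asymptotic optimality, finite horizon regret bounds, and a solution to an open problem.'' arXiv:1504.05823.

\bibitem{cku}
Cowan, W. and M. N. Katehakis (2015), ``An asymptotically optimal policy for uniform bandits of unknown support.'' arXiv:1505.01918.

\bibitem{ck}
Cowan, W. and M. N. Katehakis (2015), ``Asymptotically optimal sequential experimentation under generalized ranking.'' arXiv:1510.02041.

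\bibitem{dv}
Donsker, M. D. and S. R. S. Varadhan (1975), ``Asymptotic evaluation of certain Markov process expectations for large time, I.'' \emph{Communications on Pure and Applied Mathematics}, 28, 1--47.

\bibitem{gc}
Garivier, A. and O. Capp\'e (2011), ``The KL-UCB algorithm for bounded stochastic bandits and beyond.'' In \emph{COLT}; arXiv:1102.2490.

\bibitem{gms}
Garivier, A., P. M\'enard, and G. Stoltz (2019), ``Explore first, exploit next: The true shape of regret in bandit problems.'' \emph{Mathematics of Operations Research}, 44, 377--399.

\bibitem{honda}
Honda, J. (2019), ``A note on KL-UCB+ policy for the stochastic bandit.'' arXiv:1903.07839.

\bibitem{kcg}
Kaufmann, E., O. Capp\'e, and A. Garivier (2016), ``On the complexity of best-arm identification in multi-armed bandit models.'' \emph{Journal of Machine Learning Research}, 17, 1--42.

\bibitem{lr}
Lai, T. L. and H. Robbins (1985), ``Asymptotically efficient adaptive allocation rules.'' \emph{Advances in Applied Mathematics}, 6, 4--22.

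\bibitem{ls}
Lattimore, T. and C. Szepesv\'ari (2020), \emph{Bandit Algorithms}. Cambridge University Press.

\bibitem{pa}
Panda, S. and S. Agrawal (2026), ``Regret tail characterization of optimal bandit algorithms with generic rewards.'' arXiv:2604.14876.

\bibitem{ram}
Ramdas, A. (2026), ``Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values.'' arXiv:2612.15875.

\bibitem{wald}
Wald, A. (1945), ``Sequential tests of statistical hypotheses.'' \emph{The Annals of Mathematical Statistics}, 16, 117--186.

\end{thebibliography}

\end{document}
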